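\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\begin{frontmatter}

\title{Stability in Expectation in Network Games:\\ Existence, Perfection and Intractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under budget constraints, links drawn independently may form an infeasible network, so that randomization calls for correlation.
We study the resulting solution concept, which imposes the inequalities of pairwise (or coalitionwise) stability only in expectation.
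For unweighted networks, we show that stable random networks exist for all payoffs and all feasible sets, and that they can be chosen trembling-hand perfect.
Our main result is that correlation, which makes equilibria of normal-form games easy to compute and to learn, does not do so for pairwise stability.
There is a constant $\varepsilon>0$ such that, for payoffs in $[-1,1]$, finding an $\varepsilon$-stable random network is PPAD-hard.
Moreover, every uncoupled dynamic with messages of polynomial length needs, in the worst case, exponentially many periods to make its empirical distribution $\varepsilon$-stable.
Both bounds already hold for bilateral links without constraints.
They persist when mutual consent is replaced by any nonconstant monotone voting rule other than a dictatorship.
Under a dictatorship, logarithmically many periods suffice in unconstrained games.
\end{abstract}

\begin{highlights}
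\item Every unweighted network game, under any constraints, has a perfect stable random network.
\item Pairwise stability in expectation is PPAD-hard at a constant precision.
\item In the worst case, uncoupled dynamics need exponential communication to reach it.
\item Among nonconstant monotone voting rules, only dictatorships avoid the exponential bound.
\end{highlights}

\end{frontmatter}

\section{Introduction}

In the model of Jackson and Wolinsky \cite{JW}, it takes two agents to create a link and only one to delete it.
A network is \emph{pairwise stable} when neither operation is profitable.
Such a network need not exist, and the process in which agents add and delete links myopically may cycle forever \cite{JWatts}.

Bich and Morhaim \cite{BM} recover existence by giving links continuous weights.
When weights are read as independent probabilities, their theorem plays the role of Nash's theorem for mixed strategies.
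Bich and Teteryatnikova \cite{BT} supply the counterpart of Selten's perfect equilibrium \cite{Selten}, and Herings and Zhan \cite{HZ} compute stable weighted networks by a homotopy method.

Castera, Fixary and Laraki \cite{CFL,FCL} extend this theory to coalitions of any size and to agents with budgets.
They point out in \cite{FCL} that the feasible set is then no longer a product, and that this obstructs the usual trembling-hand arguments.
It also obstructs the probabilistic reading of weights, since independent draws may respect a budget on average and yet violate it.
If the realized network has to be feasible, links must in general be correlated (see Example \ref{ex_corr}).

This leads us to allow every probability distribution over feasible networks, and to impose the Jackson--Wolinsky inequalities on expected payoffs.
We call this requirement \emph{stability in expectation}.
It stands to pairwise stability as coarse correlated equilibrium \cite{Aumann,MV} stands to Nash equilibrium.
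Applied to the empirical distribution of an evolving network, it asks very little.
The network may keep cycling, provided that, in hindsight, no agent would have gained by always refusing some link, and no pair by always forming theirs.

Our first objective is existence.
Every unweighted game, with arbitrary payoffs and an arbitrary feasible set, has a stable random network that is trembling-hand perfect, and the trembling-hand and perturbative definitions of perfection agree (see Theorem \ref{thm_exist}).
The same method answers a question of \cite{FCL} on weighted networks: with continuous payoffs, trembling-hand equilibria exist under componentwise monotonicity, without strictness or a fixed sign (see Proposition \ref{prop_weighted}).

Our second and main objective is to determine whether stability in expectation can be reached.
For normal-form games, correlation makes all the difference.
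Nash equilibria are hard to compute \cite{Rubinstein} and to learn \cite{HM,BR}, whereas correlated equilibria can be computed efficiently \cite{PR} and are quickly approached by simple adaptive rules \cite{FV,HMC}.
One would expect the same of networks.
We prove the opposite.
For payoffs in $[-1,1]$ and some constant $\varepsilon>0$, finding an $\varepsilon$-stable random network is PPAD-hard (see Theorem \ref{thm_ppad}).
Without any complexity assumption, every uncoupled dynamic with messages of polynomial length needs exponentially many periods to reach one in the worst case (see Theorem \ref{thm_dyn}).
Both results hold for bilateral links and without constraints, hence also in the more general models.

Our final objective is to locate the source of the difficulty.
It lies in the fact that links are decided collectively: the lower bounds hold for every nonconstant monotone voting rule except dictatorship (see Theorem \ref{thm_vote}).
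Two agents who disagree about their link at every single network may still agree about it on average.
We use such pairs to force a statistic of the realized network to be almost deterministic, however the links are correlated.
An arbitrary Brouwer problem can then be written into the game (see Theorem \ref{thm_embed}).

The closest earlier result is due to Bernasconi, Castiglioni, Celli and Farina \cite{BCCF}.
They show that correlated equilibria are PPAD-hard, at inverse-polynomial precision, when players face constraints on expected costs (see also \cite{Boufous} on constrained correlated equilibria).
Their reduction uses these constraints to equate the marginals of different players, a device that is unavailable here.
Our result implies hardness of their problem at constant precision, with two actions and one constraint per player, a case that they leave open (see Corollary \ref{cor_cce}).

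\section{The Model}

We use the coalitional framework of \cite{FCL}, with unweighted networks and a general feasible set.

\begin{definition}[Constrained network game]
An \emph{(unweighted) constrained network game} is a tuple
$$G=(I,E,\F,(u_i)_{i\in I}),$$
where $I$ is a finite set of agents, $E$ is a nonempty family of nonempty subsets of $I$ called \emph{coalitions}, $\F\subset\{0,1\}^E$ is a nonempty set of \emph{feasible networks}, and $u_i:\F\to\mathbb{R}$ is the payoff function of agent $i$. $\Diamond$
\end{definition}

Budgets $(b_i)_{i\in I}$ correspond to $\F=\{x:\forall i,\ \sum_{e\ni i}x_e\le b_i\}$.
A coalition with two members is a \emph{link}.
We write $m=|E|$, and $\bar s=1-s$ for any quantity $s\in\{0,1\}$.

A coalition $e$ is \emph{free at $x$} if both $(0,x_{-e})$ and $(1,x_{-e})$ are feasible.
In that case we denote these networks by $x-e$ and $x+e$, respectively.
Otherwise we set $x-e=x+e=x$.
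The \emph{marginal payoff} of $i\in e$ is
$$\Delta_{i,e}(x)=u_i(x+e)-u_i(x-e).$$
It depends only on $x_{-e}$, and vanishes where $e$ is not free.

We say that $G$ is:
\begin{enumerate}
\item \emph{unconstrained} if $\F=\{0,1\}^E$, and \emph{normalized} if all payoffs lie in $[-1,1]$;
\item \emph{$\kappa$-local} if every $u_i$ depends on at most $\kappa$ coordinates, and \emph{without externalities} if every $u_i$ depends only on $(x_e)_{e\ni i}$;
\item \emph{elementary} if it is unconstrained, $E$ is a partition of $I$ into links, and the two members of each link $e$ have payoffs $x_e\Delta^1_e(x_{-e})$ and $x_e\Delta^2_e(x_{-e})$, where $\Delta^1_e$ and $\Delta^2_e$ take values in $[-1,1]$.
\end{enumerate}
An elementary game is specified by its marginal payoffs.
We write $\Delta_e$ when $\Delta^1_e=\Delta^2_e$.

\section{Stability in Expectation}

A \emph{random network} is a probability distribution $\sigma$ on $\F$.
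We denote expectation under $\sigma$ by $\Ex_\sigma$, or simply by $\Ex$.

\begin{definition}[Stable random network]\label{def_stable}
Let $\varepsilon\ge0$.
A random network $\sigma$ is \emph{$\varepsilon$-stable} if every $e\in E$ satisfies the following two conditions.
\begin{enumerate}
\item (Deletion)\textbf{.} For every $i\in e$, $\Ex[u_i(x-e)]\le\Ex[u_i(x)]+\varepsilon$, that is,
\begin{equation}\tag{D}
\Ex[x_e\Delta_{i,e}]\ge-\varepsilon.
\end{equation}
\item (Addition)\textbf{.} For some $i\in e$, $\Ex[u_i(x+e)]\le\Ex[u_i(x)]+\varepsilon$, that is,
\begin{equation}\tag{A}
\Ex[\bar x_e\Delta_{i,e}]\le\varepsilon.
\end{equation}
\end{enumerate}
It is \emph{stable} if it is $0$-stable. $\Diamond$
\end{definition}

For a point mass, this is the coalitionwise stability of \cite{FCL} with weights in $\{0,1\}$.
For independent links in an unconstrained game, it is the pairwise stability of \cite{BM} for the multi-affine extension of the payoffs.
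Under a budget, independence is too restrictive.

\begin{example}\label{ex_corr}
Agent $0$ may form a link $x_k$ with each agent $k\in\{1,2,3\}$, and has a budget of two links.
With the convention $x_4=x_1$, let
$$u_0(x)=x_1+x_2+x_3,\qquad u_k(x)=x_k(1-2x_{k+1}).$$
Suppose that a stable random network has independent links.
Feasibility forces one link to have probability zero, say $x_3=0$.
Then (A) gives $x_2=1$, and (D) gives $x_1=0$.
But agents $0$ and $3$ can now add their link, and both gain, a contradiction.
In contrast, the uniform distribution on the three networks with two links is stable. $\Diamond$
\end{example}

\subsection{Perfect Random Networks}

A tremble of one coalition may use up the budget that another one needs.
We therefore let trembles be independent \emph{conditionally on feasibility}, as in the truncated product measures of Kelly \cite{Kelly}.
For $p\in(0,1)^E$, let $\pi_p$ be the random network with
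$$\pi_p(x)\ \propto\ \prod_{e\in E}p_e^{x_e}(1-p_e)^{1-x_e}\qquad(x\in\F),$$
and define
$$\varphi_e(p)=\min_{i\in e}\Ex_{\pi_p}[\Delta_{i,e}].$$

\begin{definition}[Trembling-hand and perturbed equilibria]
Let $q\in[0,1]^E$, and let $\sigma$ be a random network.
\begin{enumerate}
\item The pair $(q,\sigma)$ is a \emph{trembling-hand equilibrium} if it is the limit of a sequence $(p^n,\pi_{p^n})$, with $p^n\in(0,1)^E$, such that, for all $n$ and $e$,
$$q_e>0\Rightarrow\varphi_e(p^n)\ge0,\qquad q_e<1\Rightarrow\varphi_e(p^n)\le0.$$
\item It is a \emph{perturbed equilibrium} if there are $\tau^n\in(0,\frac12)^E$ and $p^n\in\prod_e[\tau^n_e,1-\tau^n_e]$ such that $(\tau^n,p^n,\pi_{p^n})\to(\mathbf 0,q,\sigma)$ and, for all $n$ and $e$,
$$p^n_e>\tau^n_e\Rightarrow\varphi_e(p^n)\ge0,\qquad p^n_e<1-\tau^n_e\Rightarrow\varphi_e(p^n)\le0.\quad\Diamond$$
\end{enumerate}
\end{definition}

For links without constraints, these are the notions of \cite{BT} for the multi-affine extension.
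Once trembles are defined in this way, Selten's arguments go through for every feasible set.

\begin{theorem}\label{thm_exist}
In any unweighted constrained network game, trembling-hand equilibria exist and coincide with perturbed equilibria.
If $(q,\sigma)$ is one of them, then $\sigma$ is stable.
Moreover, for every $e\in E$, the following hold $\sigma$-almost surely.
\begin{enumerate}
\item If, for some $i\in e$, $\Delta_{i,e}$ is nonpositive and not identically zero, then $e$ is absent whenever it is free.
\item If, for every $i\in e$, $\Delta_{i,e}$ is nonnegative and not identically zero, then $e$ is present whenever it is free.
\end{enumerate}
\end{theorem}

\begin{proof}
See \ref{pf_exist}.
\end{proof}

\subsection{Perfect Weighted Networks}

In this subsection only, we consider the weighted model of \cite{FCL}.
Payoffs are defined on $\prod_e[0,c_e]$, and the feasible set $\mathcal K$ of points of this box that satisfy the budgets has a nonempty interior.
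For $x\in\mathcal K$, the largest weight available to $e$ is
$$\mu_e(x)=\min\Bigl\{c_e,\ \min_{i\in e}\Bigl(b_i-\sum_{f\ni i,\,f\ne e}x_f\Bigr)\Bigr\}.$$
A network $x\in\mathcal K$ is a trembling-hand equilibrium in the sense of \cite{FCL} if it is the limit of interior points $x^n$ of $\mathcal K$ such that, for all $n$ and $e$, the inequality $u_i(d,x^n_{-e})\le u_i(x_e,x^n_{-e})$ holds for every $i\in e$ when $0\le d<x_e$, and for some $i\in e$ when $x_e<d\le\mu_e(x)$.

\begin{proposition}\label{prop_weighted}
Suppose that payoffs are continuous and that $u_i(\cdot,x_{-e})$ is monotonic for all $e$, $i\in e$ and $x_{-e}$, in a direction that may depend on $x_{-e}$.
Then the weighted game has a trembling-hand equilibrium.
\end{proposition}

\begin{proof}
Let $\psi_e(x)=\min_{i\in e}[u_i(c_e,x_{-e})-u_i(0,x_{-e})]$.
If $\psi_e(x)\ge0$, then $u_i(\cdot,x_{-e})$ is nondecreasing for every $i\in e$.
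If $\psi_e(x)\le0$, it is nonincreasing for some $i\in e$.

Fix an interior point $z$ of $\mathcal K$.
By Brouwer's theorem, the map that sends $y\in\mathcal K$ to the projection on $\mathcal K$ of $y+\psi((1-\frac1n)y+\frac1nz)$ has a fixed point $y^n$.
The point $x^n=(1-\frac1n)y^n+\frac1nz$ is interior, and $\psi(x^n)\cdot(y-y^n)\le0$ for all $y\in\mathcal K$.
Hence $y^n_e=0$ if $\psi_e(x^n)<0$, and $y^n_e=\mu_e(y^n)$ if $\psi_e(x^n)>0$.

Pass to a subsequence along which $y^n$ and $x^n$ converge to some $x$ and the sign of each $\psi_e(x^n)$ is constant.
If $x_e>0$, this sign is not negative, so no member gains from a decrease.
If $x_e<\mu_e(x)$, it is not positive, by continuity of $\mu_e$, so some member gains from no increase.
\end{proof}

This covers the two-way flow game of \cite{FCL}, whose payoffs are affine in each weight.
It also confirms the existence statement of \cite{BT} under weak monotonicity, whose proof is questioned in \cite{FCL}.

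\section{Reaching Stability in Expectation}

Suppose that the game is unconstrained and that each coalition is controlled by a single agent.
Then (D) and (A) define the $\varepsilon$-correlated equilibria of a game whose players are the coalitions, and the following classical result applies.

\begin{theorem*}[see {\cite[Chapters 4 and 7]{CBL}}]
Consider a normal-form game with $m$ players, two actions each, and payoffs in $[-1,1]$.
If all players use exponential weights, then after $O(\varepsilon^{-2}\log(2m))$ periods the empirical distribution of play is an $\varepsilon$-correlated equilibrium with probability at least $2/3$.
\end{theorem*}

We now show that mutual consent rules out any result of this kind.

\subsection{Fixed Points as Stable Random Networks}

We build elementary games by adding links one group at a time.
A \emph{signal} is a $\{0,1\}$-valued function of the links already introduced, and we identify each link with its indicator.
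The following lemma is the heart of the construction.
It halves the error of a likely signal, while barely inflating an unlikely one when $\alpha$ is small.

\begin{lemma}\label{lem_step}
Let $0<\alpha\le\frac12$ and $0\le\varepsilon\le\alpha/100$.
Suppose that an elementary game contains two links $d$ and $z$ with
$$\Delta^1_d=2\alpha s-\tfrac12\bar s,\qquad \Delta^2_d=\bar s\bar z-\tfrac\alpha4 s,\qquad \Delta_z=\bar s\bigl(d-\tfrac1{32}\bigr),$$
where $s$ is a signal that depends on neither $d$ nor $z$.
Let $s'=\max\{s,z\}$.
Then, in every $\varepsilon$-stable random network:
\begin{enumerate}
\item $\Ex[s']\le(1+128\alpha)\Ex[s]+96\varepsilon$.
\item If $\Ex[1-s]\le\alpha$, then $\Ex[1-s']\le\alpha/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition (D) for the first member of $d$ gives $\Ex[\bar sd]\le4\alpha\Ex[s]+2\varepsilon$.
Condition (D) for $z$ gives $\Ex[\bar sz]\le32(\Ex[\bar sd]+\varepsilon)$.
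Since $s'=s+\bar sz$, the first claim follows.

Suppose now that $\Ex[\bar s]\le\alpha$.
Condition (A) for $z$ gives
\begin{equation}\label{eq_small}
\Ex[\bar s\bar zd]\le\tfrac1{32}\Ex[\bar s\bar z]+\varepsilon\le\tfrac\alpha{32}+\varepsilon.
\end{equation}
Condition (D) for the second member of $d$ then gives
$$\alpha\Ex[sd]\le4\bigl(\Ex[\bar s\bar zd]+\varepsilon\bigr)\le\tfrac\alpha8+8\varepsilon.$$
Since $\Ex[s]\ge\frac12$, the gain of the first member from adding $d$ is
$$\Ex[\bar d\Delta^1_d]\ge2\alpha\Ex[s]-2\alpha\Ex[sd]-\tfrac12\Ex[\bar s]\ge\tfrac\alpha4-16\varepsilon>\varepsilon.$$
Hence (A) must hold for the second member, so that $\Ex[\bar s\bar z\bar d]\le\frac\alpha4+\varepsilon$.
Adding (\ref{eq_small}), we obtain
$$\Ex[1-s']=\Ex[\bar s\bar z]\le\tfrac\alpha4+\tfrac\alpha{32}+2\varepsilon\le\tfrac\alpha2.\qedhere$$
\end{proof}

There is no network at which both members of $d$ want their link.
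They agree only on average, so that $d$ reacts to the \emph{probability} of $s$.
Iterating the lemma turns information about this probability into an event that is almost certain.
This yields the following theorem.

\begin{theorem}\label{thm_embed}
There is a constant $c\in(0,\frac14]$ such that, for every $\gamma\in(0,1)$, there are an integer $N$ and a number $\varepsilon\in(0,\gamma]$ with the following property.
To every $n$ and every map $f:[0,1]^n\to[0,1]^n$, one can associate an elementary game $G(f)$ and a map $Y$ from its networks to $[0,1]^n$ such that:
\begin{enumerate}
\item The links form $n$ blocks. Block $j$ consists of a main link $h_j$ and $N$ auxiliary links.
\item The marginal payoffs of the auxiliary links of block $j$ depend only on block $j$, and $Y_j$ is an affine function of these auxiliary links. These functions take rational values and are the same for all $n$, $j$ and $f$.
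\item The main links have $\Delta_{h_j}=f_j(Y)-Y_j$.
\item In every $\varepsilon$-stable random network, the point $y=\Ex[Y]$ satisfies, for all $j$,
\begin{align}
\Ex|Y_j-y_j|&\le\gamma,\label{eq_conc}\\
c\,|f_j(y)-y_j|&\le2\gamma+\Ex|f_j(Y)-f_j(y)|.\label{eq_fix}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
See \ref{pf_embed}.
\end{proof}

When $f$ is Lipschitz, an approximate fixed point of $f$ can therefore be read from the link probabilities of \emph{any} approximately stable random network.

\subsection{Computation}

Let \textsc{Stable}$(\kappa,\varepsilon)$ be the following problem.
The input is an unconstrained, normalized and $\kappa$-local game, given by rational payoff tables.
The output is an $\varepsilon$-stable random network, written as a polynomial-size mixture of product distributions.
In particular, it may be a list of networks with their probabilities.

\begin{theorem}\label{thm_ppad}
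There are constants $\kappa$ and $\varepsilon_0>0$ such that \textsc{Stable}$(\kappa,\varepsilon_0)$ is PPAD-complete.
It remains PPAD-hard on each of the following classes:
\begin{enumerate}
\item elementary games;
\item games without externalities whose coalitions have at most $\kappa$ members.
\end{enumerate}
\end{theorem}

\begin{proof}
See \ref{pf_ppad}.
\end{proof}

The reduction uses only the probability of each coalition.
Hardness thus holds for any format of the output from which these probabilities can be computed in polynomial time.

\subsection{Uncoupled Dynamics}

Following Hart and Mansour \cite{HM}, we limit what agents know and how much they can say, but not what they can compute or remember.

\begin{definition}[Uncoupled dynamic]
Fix $I$ and $E$.
In an \emph{uncoupled dynamic with $B$-bit messages}, each agent broadcasts $B$ bits in every period $t$.
These bits are chosen, possibly at random, from the agent's own payoff function and the public history, which consists of all messages and public random draws.
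The network $x^t$ is a function of the public history at the end of period $t$. $\Diamond$
\end{definition}

This includes random improving paths \cite{JWatts}, their noisy variants, and rules in which agents give or withhold consent according to past regrets.

\begin{theorem}\label{thm_dyn}
There are constants $\varepsilon_0,a>0$ such that the following holds for arbitrarily large $m$.
Consider an uncoupled dynamic with $B$-bit messages and a horizon $T$.
Suppose that, in every elementary game with $m$ links, the empirical distribution of $x^1,\dots,x^T$ is $\varepsilon_0$-stable with probability at least $2/3$.
Then
$$TB\ge2^{am}.$$
The same bound holds if, instead, the law of $x^T$ is $\varepsilon_0$-stable in every such game.
\end{theorem}

\begin{proof}
See \ref{pf_dyn}.
\end{proof}

From now on, $\varepsilon_0$ denotes a constant that is small enough for both Theorem \ref{thm_ppad} and Theorem \ref{thm_dyn}.

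\section{Some Applications}

\subsection{Voting Rules}

A coalition may decide by a rule other than unanimity.
Suppose that each coalition has $r$ numbered members.
A \emph{voting rule} is a nonempty family $\W$ of nonempty subsets of $\{1,\dots,r\}$, called \emph{winning}, that is closed under taking supersets.
It is \emph{dictatorial} if the winning sets are exactly those that contain some fixed member.
A random network is \emph{$\varepsilon$-stable under $\W$} if, for every $e$, the set
$$K_e=\{i\in e:\Ex[x_e\Delta_{i,e}]\ge-\varepsilon\}$$
is winning, and the set
$$L_e=\{i\in e:\Ex[\bar x_e\Delta_{i,e}]>\varepsilon\}$$
is not.
Under unanimity, this is Definition \ref{def_stable}.

\begin{theorem}\label{thm_vote}
Let $\W$ be a voting rule.
Every unweighted constrained network game with coalitions of size $r$ has a random network that is stable under $\W$.
Moreover:
\begin{enumerate}
\item If $\W$ is dictatorial, then, for every $\varepsilon\in(0,1]$, some uncoupled dynamic with one bit per coalition and per period has the following property. In every unconstrained normalized game, its empirical distribution after $O(\varepsilon^{-2}\log(2m))$ periods is $\varepsilon$-stable under $\W$ with probability at least $2/3$.
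\item If $\W$ is not dictatorial, then PPAD-hardness and the exponential bound of Theorem \ref{thm_dyn} hold for $\varepsilon_0$-stability under $\W$, in unconstrained normalized games with disjoint coalitions.
\end{enumerate}
\end{theorem}

\begin{proof}
See \ref{pf_vote}.
\end{proof}

\subsection{Attributed Refusals}

Condition (A) asks for one member who does not regret the absence of $e$ over all periods taken together.
Suppose instead that each absence is attributed to a member, who answers only for those periods.
This weaker goal is reached quickly, by the potential argument familiar from regret matching \cite{HMC,CBL}.

In each period, the outcome for $e$ is either ``formed'' or ``refused by $i$'', for some $i\in e$.
Let $R^-_{i,e}$ be the sum of $-\Delta_{i,e}(x^t)$ over the past periods in which $e$ was formed.
Let $R^+_{i,e}$ be the sum of $\Delta_{i,e}(x^t)$ over those in which $i$ refused it.

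\begin{proposition}\label{prop_refusal}
Let $G$ be unconstrained and normalized, let $\varepsilon\in(0,1]$, and set $\theta=\varepsilon/8$.
Draw the outcomes independently across coalitions, with weight $1$ on ``formed'' and weight $\exp(\theta(R^-_{i,e}-R^+_{i,e}))$ on ``refused by $i$''.
After $T$ periods, all the sums $R^\pm_{i,e}$ are at most $\varepsilon T$, except with probability at most $2\sum_e|e|\exp(-\varepsilon^2T/16)$.
\end{proposition}

\begin{proof}
Fix $i\in e$, and let $\Psi=\exp(\theta R^-_{i,e})+\exp(\theta R^+_{i,e})$.
Condition on the past and on $x^t_{-e}$.
Let $p$ and $p_i$ be the probabilities of ``formed'' and ``refused by $i$''.
Since $|\Delta_{i,e}|\le2$ and $\exp(v)\le1+v+v^2$ for $|v|\le1$, the expected increment of $\Psi$ is at most
$$\theta\Delta_{i,e}(x^t)\bigl(p_i\exp(\theta R^+_{i,e})-p\exp(\theta R^-_{i,e})\bigr)+4\theta^2\Psi=4\theta^2\Psi.$$
After $T$ periods, we thus have $\Ex[\Psi]\le2\exp(4\theta^2T)$.
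Apply Markov's inequality at the level $\exp(\theta\varepsilon T)$, and sum over all pairs $(i,e)$.
\end{proof}

\subsection{Correlated Equilibria Under Expected-Cost Constraints}

In the model of \cite{BCCF}, a player has a utility function with values in $[0,1]$ and cost functions with values in $[-1,1]$.
A distribution over action profiles is a \emph{constrained $(\varepsilon,\nu)$-coarse correlated equilibrium} if all expected costs are at most $\nu$, and no player gains more than $\varepsilon$ by committing to a mixed action that keeps their own expected costs at most $\nu$.

\begin{corollary}\label{cor_cce}
Finding a constrained $(\varepsilon_0/2,\varepsilon_0)$-coarse correlated equilibrium is PPAD-hard.
This holds even if every player has two actions and one cost function, one of the two actions is always costless, and each utility and cost depends on a bounded number of players.
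\end{corollary}

\begin{proof}
Take a $\kappa$-local elementary game.
Turn each link $e$ into a player with action $x_e$, utility $(1+x_e\Delta^1_e)/2$ and cost $-x_e\Delta^2_e$.
Consider an equilibrium.
The cost constraint is (D) for the second member.
Committing to action $0$ is allowed, which gives (D) for the first member.
If (A) fails for the second member, then committing to action $1$ has expected cost
$$-\Ex[x_e\Delta^2_e]-\Ex[\bar x_e\Delta^2_e]<0.$$
It is therefore allowed, which gives (A) for the first member.
The equilibrium is thus an $\varepsilon_0$-stable random network, and Theorem \ref{thm_ppad} applies.
\end{proof}

\section{Further Remarks}

For unweighted networks, correlation removes the obstacles to existence and perfection that feasibility constraints create.
It does not remove the fixed-point problem contained in pairwise stability.
In particular, the cycles of a network formation process cannot be assumed to average out into something stable within a reasonable time.

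The lower bounds carry over to weighted networks.
The multi-affine extension of an elementary game satisfies the assumptions of the existence theorems for stable networks in \cite{BM,FCL}.
If a lottery over its weighted networks satisfies (D) and (A), then so does the random network obtained by drawing a weighted network and rounding its weights independently.

Our bounds concern the worst case, and the constant $\varepsilon_0$ produced by the proof is extremely small.
We do not know the largest precision at which they hold.
We also leave open the case of bilateral links without externalities, and that of quadratic payoffs such as those of the linear congestion co-author game of \cite{FCL}.

\appendix

\section{Proof of Theorem \ref{thm_exist}}\label{pf_exist}

\subsection{Existence of a perturbed equilibrium}

The map $\varphi$ is continuous on $(0,1)^E$.
For $n\ge3$, Brouwer's theorem gives a point $p^n$ of $[\frac1n,1-\frac1n]^E$ that is the projection of $p^n+\varphi(p^n)$ on this cube.
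If $\varphi_e(p^n)<0$, then $p^n_e=\frac1n$.
If $\varphi_e(p^n)>0$, then $p^n_e=1-\frac1n$.
Any limit point of $(p^n,\pi_{p^n})$ is therefore a perturbed equilibrium.

\subsection{Equivalence of the two notions}

Let $(q,\sigma)$ be a perturbed equilibrium.
For large $n$, $q_e>0$ implies $p^n_e>\tau^n_e$, and $q_e<1$ implies $p^n_e<1-\tau^n_e$.
A tail of the same sequence thus shows that $(q,\sigma)$ is a trembling-hand equilibrium.

Conversely, let $(q,\sigma)$ be a trembling-hand equilibrium.
Set $\tau^n_e=p^n_e$ if $q_e=0$, $\tau^n_e=1-p^n_e$ if $q_e=1$, and $\tau^n_e=\frac1n$ otherwise.
Then $\tau^n\to\mathbf 0$ and, for large $n$, we have $\tau^n_e<\frac12$ and $p^n_e\in[\tau^n_e,1-\tau^n_e]$.
Moreover, $p^n_e>\tau^n_e$ implies $q_e>0$, and $p^n_e<1-\tau^n_e$ implies $q_e<1$.
Hence $(q,\sigma)$ is a perturbed equilibrium.

\subsection{Stability and dominance}

Let $g$ be a function of $x_{-e}$ that vanishes where $e$ is not free.
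Given any $x_{-e}$ at which $e$ is free, $\pi_p$ assigns conditional probability $p_e$ to $x_e=1$.
Hence $\Ex_{\pi_p}[x_eg]=p_e\Ex_{\pi_p}[g]$.
In the limit,
\begin{equation}\label{eq_indep}
\Ex_\sigma[x_eg]=q_e\Ex_\sigma[g],\qquad\Ex_\sigma[\bar x_eg]=(1-q_e)\Ex_\sigma[g].
\end{equation}
The number $\min_{i\in e}\Ex_\sigma[\Delta_{i,e}]=\lim_n\varphi_e(p^n)$ is nonnegative if $q_e>0$, and nonpositive if $q_e<1$.
Taking $g=\Delta_{i,e}$ in (\ref{eq_indep}) yields (D) and (A) with $\varepsilon=0$.

Finally, $\pi_{p^n}$ has full support on $\F$.
In the first case of the theorem, this gives $\varphi_e(p^n)<0$, hence $q_e=0$.
In the second, it gives $\varphi_e(p^n)>0$, hence $q_e=1$.
We conclude by applying (\ref{eq_indep}) to the indicator of the event that $e$ is free. $\square$

\section{Proof of Theorem \ref{thm_embed}}\label{pf_embed}

Define the absolute constants
$$C=\prod_{\ell\ge1}\bigl(1+128\cdot2^{-\ell}\bigr)<\infty,\qquad c=\frac1{4C}.$$
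Given $\gamma$, let $\eta=\min\{c,\gamma/4\}$ and $K=\lceil1/\gamma\rceil$.
Choose $k\ge1$ such that $C2^{-k}\le\eta/4$, and set
$$\varepsilon=\frac{2^{-k}}{200k}.$$
Then $96k\varepsilon\le2^{-k-1}$ and $\varepsilon\le\eta/4\le\gamma$.
Moreover, Lemma \ref{lem_step} applies for every $\alpha\in[2^{-k},\frac12]$.

Each use of a construction below adds new links and new agents.
All expectations refer to an arbitrary $\varepsilon$-stable random network of the final game.
The estimates for a construction use only (D) and (A) for its own links, so they are not affected by the rest of the game.

\subsection{One-sided amplification}

Given a signal $s$, apply Lemma \ref{lem_step} $k$ times, with $\alpha=2^{-1},\dots,2^{-k}$ in this order, using each output as the next input.
Let $U(s)$ be the last output.
By induction, the two parts of the lemma give
\begin{gather}
\Ex[U(s)]\le C\bigl(\Ex[s]+96k\varepsilon\bigr)\le C\bigl(\Ex[s]+2^{-k-1}\bigr),\label{eq_U1}\\
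\Ex[s]\ge\tfrac12\ \Longrightarrow\ \Ex[1-U(s)]\le2^{-k-1}.\label{eq_U2}
\end{gather}
What matters is that the factor $C$ does not depend on $k$.

\subsection{Two-sided amplification}

Given a signal $s$, let $w=1-U(1-U(s))$.
Add a link $t$ with $\Delta_t=w-\bar w$, and denote it by $Q(s)$.
We claim that
\begin{equation}\label{eq_Q}
\Ex[s]\ge\tfrac12\Rightarrow\Ex[Q(s)]\ge1-\eta,\qquad \Ex[s]\le c\Rightarrow\Ex[Q(s)]\le\eta.
\end{equation}
Conditions (D) and (A) for $t$ read $\Ex[t\bar w]\le\Ex[tw]+\varepsilon$ and $\Ex[\bar tw]\le\Ex[\bar t\bar w]+\varepsilon$.
Therefore
$$\Ex[t]\le2\Ex[w]+\varepsilon,\qquad\Ex[\bar t]\le2\Ex[\bar w]+\varepsilon.$$

Suppose that $\Ex[s]\ge\frac12$.
By (\ref{eq_U2}), $\Ex[1-U(s)]\le2^{-k-1}$.
Applying (\ref{eq_U1}) to the signal $1-U(s)$ gives $\Ex[\bar w]\le C2^{-k}\le\eta/4$.
Hence $\Ex[\bar t]\le\eta$.

Suppose that $\Ex[s]\le c$.
By (\ref{eq_U1}), $\Ex[U(s)]\le\frac14+\frac\eta8\le\frac12$.
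Applying (\ref{eq_U2}) to the signal $1-U(s)$ gives $\Ex[w]\le2^{-k-1}\le\eta/4$.
Hence $\Ex[t]\le\eta$.
This proves (\ref{eq_Q}).

\subsection{An almost deterministic statistic}

This step follows the idea of the \textsc{purify} gate of Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM}.
Fix $j$, let $s_0=h_j$, and define
$$s_\ell=Q(s_{\ell-1}),\qquad a_\ell=1-Q(1-s_{\ell-1})\qquad(1\le\ell\le K).$$
The links introduced in this way are the auxiliary links of block $j$.
There are $N=2K(4k+1)$ of them.
Set
$$Y_j=\frac1K\sum_{\ell=1}^Ka_\ell.$$
Each $a_\ell$ is one minus an auxiliary link, so $Y$ does not depend on the main links.
We may therefore complete the game by setting $\Delta_{h_j}=f_j(Y)-Y_j\in[-1,1]$.
The first three assertions of the theorem hold by construction.

Call a signal \emph{low} if its expectation is at most $\eta$, and \emph{high} if it is at least $1-\eta$.
From (\ref{eq_Q}) we obtain the following facts.
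\begin{enumerate}
\item If $\Ex[s_{\ell-1}]\le c$, then $s_\ell$ and $a_\ell$ are low.
\item If $\Ex[s_{\ell-1}]\ge1-c$, then $s_\ell$ and $a_\ell$ are high.
\item If $\Ex[s_{\ell-1}]\le\frac12$, then $a_\ell$ is low. Otherwise, $s_\ell$ is high.
\end{enumerate}
Since $\eta\le c$, the first two facts propagate along the chain.
With $y_j=\Ex[Y_j]$, this gives
\begin{equation}\label{eq_ends}
\Ex[h_j]\le c\Rightarrow y_j\le\gamma,\qquad\Ex[h_j]\ge1-c\Rightarrow y_j\ge1-\gamma.
\end{equation}
If some $a_\ell$ is not low, then $s_\ell$ is high by the third fact, and so are $a_{\ell+1},\dots,a_K$ by the second.
Hence at most one of the $a_\ell$ is neither low nor high.
A signal with expectation $p$ has mean absolute deviation $2p(1-p)$.
Consequently,
$$\Ex|Y_j-y_j|\le2\eta+\frac1{2K}\le\gamma,$$
which is (\ref{eq_conc}).

\subsection{The main links}

Let $g=f_j(y)-y_j$.
By (\ref{eq_conc}),
$$\rho:=\Ex|\Delta_{h_j}-g|\le\gamma+\Ex|f_j(Y)-f_j(y)|.$$
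If $|g|\le\gamma$, then (\ref{eq_fix}) is immediate.
If $g>\gamma$, then $y_j<1-\gamma$, so $\Ex[\bar h_j]>c$ by (\ref{eq_ends}).
Condition (A) for $h_j$ gives
$$cg\le\Ex[\bar h_j]\,g\le\Ex[\bar h_j\Delta_{h_j}]+\rho\le\varepsilon+\rho.$$
If $g<-\gamma$, then $y_j>\gamma$, so $\Ex[h_j]>c$.
Condition (D) for $h_j$ gives
$$c|g|\le-\Ex[h_j]\,g\le-\Ex[h_j\Delta_{h_j}]+\rho\le\varepsilon+\rho.$$
Since $\varepsilon\le\gamma$, inequality (\ref{eq_fix}) follows in both cases. $\square$

\section{Proof of Theorem \ref{thm_ppad}}\label{pf_ppad}

\subsection{Membership}

In an unconstrained game, $\pi_p$ is the product distribution, which is defined for all $p\in[0,1]^E$.
By locality, $\varphi$ is computable in polynomial time, and is $O(\kappa)$-Lipschitz for the maximum norm.
Let $\Phi(p)$ be the projection of $p+\varphi(p)$ on $[0,1]^E$.
Finding $p$ with $\|\Phi(p)-p\|_\infty\le\varepsilon_0/2$ is an approximate Brouwer problem, and so belongs to PPAD \cite{Papadimitriou}.

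For such a point, $\varphi_e(p)<0$ implies $\min\{p_e,|\varphi_e(p)|\}\le\varepsilon_0/2$.
Likewise, $\varphi_e(p)>0$ implies $\min\{1-p_e,\varphi_e(p)\}\le\varepsilon_0/2$.
Since $|\varphi_e|\le2$, we obtain $p_e\varphi_e(p)\ge-\varepsilon_0$ and $(1-p_e)\varphi_e(p)\le\varepsilon_0$.
Thus $\pi_p$ is $\varepsilon_0$-stable.

\subsection{Hardness for elementary games}

In a \emph{polymatrix game}, players are the vertices of a graph, and each receives the sum of the payoffs from two-player games with their neighbors.

\begin{theorem*}[Rubinstein \cite{Rubinstein}]
There is a constant $\varepsilon^*\in(0,1)$ such that finding an $\varepsilon^*$-Nash equilibrium is PPAD-hard for polymatrix games of degree at most $3$, with two actions per player and matrix entries in $[0,1]$.
\end{theorem*}

Consider such a game, and let $y_j$ be the probability that player $j$ uses action $1$.
The advantage $v_j(y)$ of action $1$ over action $0$ satisfies $|v_j|\le3$.
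It is affine in at most three coordinates, with slopes of absolute value at most $2$.
Let $f_j(y)$ be the projection of $y_j+v_j(y)$ on $[0,1]$.

Apply Theorem \ref{thm_embed} with $\gamma=c\varepsilon^*/27$.
The game $G(f)$ is $\kappa_1$-local, with $\kappa_1=4(N+1)$, and can be written down in polynomial time.
Consider an $\varepsilon$-stable random network, and compute $y=\Ex[Y]$ from its link probabilities.
By (\ref{eq_conc}), $\Ex|f_j(Y)-f_j(y)|\le7\gamma$.
By (\ref{eq_fix}),
$$|f_j(y)-y_j|\le9\gamma/c=\varepsilon^*/3.$$
If $v_j(y)\ge0$, this means that $\min\{v_j(y),1-y_j\}\le\varepsilon^*/3$.
The largest gain available to player $j$, which is $(1-y_j)v_j(y)$, is then at most $\varepsilon^*$.
The case $v_j(y)<0$ is symmetric.
Hence $y$ is an $\varepsilon^*$-Nash equilibrium.

\subsection{Hardness without externalities}

Start from the game $G(f)$ just constructed.
Let $R_i$ be the set of links, other than the agent's own, on which $u_i$ depends.
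Enlarge each link $e$ by adding all agents $i$ with $e\in R_i$.
Add also one new agent with payoff $x_e$, so that the coalitions remain distinct.
A link affects only its own block and at most three other main links.
The coalitions therefore have bounded size.

With $M=3\kappa_1+1$, give each original agent the payoff
$$u'_i=\frac1M\Bigl(u_i+3\sum_{e\in R_i}x_e\Bigr).$$
The new game is normalized, $\kappa_1$-local and without externalities.
The marginal payoffs of the two original members of $e$ are divided by $M$.
Those of the added members are at least $1/M$.

Consider an $(\varepsilon/M)$-stable random network of the new game.
It satisfies (D) in $G(f)$ with tolerance $\varepsilon$.
It also satisfies (A) there.
This is clear if (A) holds in the new game for an original member.
If it holds for an added member, then $\Ex[\bar x_e]\le\varepsilon$, so that $\Ex[\bar x_e\Delta^1_e]\le\varepsilon$.
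It remains to take a rational $\varepsilon_0\in(0,\varepsilon/M]$ and $\kappa$ large enough. $\square$

\section{Proof of Theorem \ref{thm_dyn}}\label{pf_dyn}

On each space $\mathbb{R}^n$ we use the normalized Euclidean norm $\|y\|=(\frac1n\sum_jy_j^2)^{1/2}$.
We rely on the following result, which builds on \cite{BR}.

\begin{theorem*}[Ganor--Karthik--P\'alv\"olgyi \cite{GKP}]
There are constants $\delta,\lambda>0$ with the following property.
Let $n$ be even, and let two parties hold $\lambda$-Lipschitz maps $f^A$ and $f^B$, respectively, from $[0,1]^n$ to $[0,1]^{n/2}$.
Set $f=(f^A,f^B)$.
Any randomized protocol that finds a point $y$ with $\|f(y)-y\|\le\delta$, with probability at least $2/3$, exchanges $2^{\Omega(n)}$ bits in the worst case.
\end{theorem*}

The map $f$ is itself $\lambda$-Lipschitz.
Choose $\gamma\in(0,1)$ such that
$$\frac{2\gamma+\lambda\sqrt\gamma}{c}+(\lambda+1)\sqrt\gamma\le\frac\delta3.$$
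Let $N$ and $\varepsilon$ be given by Theorem \ref{thm_embed}, and take $\varepsilon_0\le\varepsilon$.
The game $G(f)$ has $m=(N+1)n$ links.

\subsection{Stable random networks reveal a fixed point}

Consider an $\varepsilon_0$-stable random network of $G(f)$, and let $y=\Ex[Y]$.
Since $|Y_j-y_j|\le1$, inequality (\ref{eq_conc}) gives $\Ex\|Y-y\|^2\le\gamma$.
Hence $\Ex\|Y-y\|\le\sqrt\gamma$.
By (\ref{eq_fix}) and convexity of the norm,
\begin{equation}\label{eq_mean}
\|f(y)-y\|\le\frac{2\gamma+\Ex\|f(Y)-f(y)\|}{c}\le\frac{2\gamma+\lambda\sqrt\gamma}{c}\le\delta.
\end{equation}
Moreover,
\begin{equation}\label{eq_sample}
\Ex\|f(Y)-Y\|\le\|f(y)-y\|+(\lambda+1)\Ex\|Y-y\|\le\delta/3.
\end{equation}

\subsection{Simulation of the dynamic}

The first party knows the payoffs of the members of $h_1,\dots,h_{n/2}$, and the second knows those of the other main links.
The payoffs of the remaining agents do not depend on $f$.
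Since the dynamic is uncoupled, every agent can be simulated by one of the parties.
They can therefore run $T$ periods by exchanging at most $2mBT$ bits, after which both know $x^1,\dots,x^T$.

Under the first hypothesis of the theorem, they output $\frac1T\sum_tY(x^t)$.
By (\ref{eq_mean}), this point is a solution with probability at least $2/3$.
Under the second, they output $Y(x^T)$.
By (\ref{eq_sample}) and Markov's inequality, it is a solution with probability at least $2/3$.
In both cases $2mBT\ge2^{\Omega(n)}$.
Since $N$ is a constant, $TB\ge2^{am}$ for some $a>0$ and arbitrarily large $m$. $\square$

\section{Proof of Theorem \ref{thm_vote}}\label{pf_vote}

\subsection{Existence and the dictatorial case}

Repeat the proof of existence and stability in \ref{pf_exist} with
$$\varphi_e(p)=\max_{W\in\W}\ \min_{i\in W}\ \Ex_{\pi_p}[\Delta_{i,e}].$$
In the limit, the set $\{i:\Ex_\sigma[\Delta_{i,e}]\ge0\}$ is winning if $q_e>0$, and the set $\{i:\Ex_\sigma[\Delta_{i,e}]>0\}$ is not winning if $q_e<1$.
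By (\ref{eq_indep}), $\sigma$ is stable under $\W$.

If $\W$ is dictatorial, then $\varepsilon$-stability amounts to (D) and (A) for the dictator of each coalition.
Let the dictators run one independent copy of exponential weights per coalition.
The result recalled at the beginning of Section 4 gives the first assertion.

\subsection{The non-dictatorial case}

Given an elementary game, replace each link $e$ by a coalition of $r$ agents, keeping the coalitions disjoint.
We choose their payoffs so that $\varepsilon$-stability under $\W$ implies (D) and (A) in the original game.
Recall that $|\Delta^1_e|,|\Delta^2_e|\le1$.
Thus (D) is automatic if $\Ex[x_e]\le\varepsilon$, and (A) is automatic if $\Ex[\bar x_e]\le\varepsilon$.

\subsubsection{Case one: a minimal winning set $W$ has two members $i\ne j$}

Give members $i$ and $j$ the two original payoffs.
Give the other members of $W$ the payoff $x_e$, and the members outside $W$ the payoff $-x_e$.
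If $\Ex[x_e]>\varepsilon$, then $K_e\subset W$.
By minimality $K_e=W$, so (D) holds for $i$ and $j$.
If $\Ex[\bar x_e]>\varepsilon$, then $L_e\supset W\setminus\{i,j\}$.
Since $L_e$ is not winning, it omits $i$ or $j$, which is (A).

\subsubsection{Case two: all minimal winning sets are singletons}

Since $\W$ is not dictatorial, two distinct singletons $\{i\}$ and $\{j\}$ are winning.
Write $x'$ for a network of the new game, and associate with it the original network $x=\mathbf 1-x'$.
Give members $i$ and $j$ the original payoffs evaluated at $x$, so that their marginal payoffs are $-\Delta^1_e$ and $-\Delta^2_e$.
Give all other members the payoff $-x'_e$.
Since $L_e$ is not winning, it contains neither $i$ nor $j$, which is (D) in the original game.
If $\Ex[\bar x_e]=\Ex[x'_e]>\varepsilon$, then $K_e$ is a nonempty subset of $\{i,j\}$, which is (A).

In both cases, the construction preserves locality.
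Moreover, each new payoff function is either fixed or determined by that of one original agent.
The reduction of \ref{pf_ppad} and the two-party simulation of \ref{pf_dyn} therefore apply, with $rm$ agents in place of $2m$. $\square$

\end{document}
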